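# The Classification Cost of Version Space Reduction with Abstention Feedbacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Ho, Xu, Dinh and Nguyen proposed two greedy Bayesian algorithms for learning from a labeler who may abstain, and analyzed them through version space reduction. We ask what this objective costs in classification accuracy. We use their logistic model in fixed dimension $d$, with a prior under which the decision boundary crosses the set where the abstention rate is $1/3$. Every policy that leaves expected version space mass $e^{\Delta}3^{-N}$ after $N$ queries has excess risk $\Omega(1/(\log N+\Delta))$, and this trade-off is tight for large pools. We then find the asymptotic risk of both algorithms, with exact constants. For a pool of $n$ examples it has order $1/(\log N+N^2/n)$, so a larger pool gives a worse classifier. For pools of intermediate size, the worst-case algorithm has the smaller average risk, by the universal factor $2\pi/(3\sqrt3)$.

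## 1. Introduction

We study the accuracy of pool-based active learning when the labeler may abstain. The BALAF framework of Nguyen et al. [1] keeps one posterior for the classifier and another for the abstention rate. Its two greedy algorithms, ALa and ALw, have $(1-1/e)$ guarantees for the average-case and worst-case reduction of a joint version space. These guarantees do not mention classification error. Two features of the algorithms suggest that the difference matters.

*Uncertain labels:* Both criteria prefer examples on the estimated decision boundary. This imposes one equation on the query.

*Uncertain abstention:* On that boundary, both criteria prefer abstention rate $1/3$ (Figure 2 of [1]). This imposes a second equation. With logistic models, the solutions form an affine set of codimension two. Labels on this set say nothing about rotations of the boundary around it.

The rotation can therefore be learned only from queries that miss the set. They miss it because the set must be estimated and because the pool is finite. We compute both effects exactly.

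Our first result concerns the objective itself. We prove a trade-off between version space reduction and excess risk that holds for every policy, and we show that it is tight. In a large pool, even the optimal policies of [1] have excess risk $\Omega(1/\log N)$, while random queries achieve $O(1/N)$.

Our second result gives the risk of ALa and ALw as a function of the budget, the pool size and the prior, up to a factor $1+o(1)$. Estimation error helps both algorithms equally. The finite pool helps ALw more, because its queries fill a tube with triangular cross-section, whereas those of ALa fill a round one.

Finally, we show that in an unlimited pool the logarithmic lower bound also holds for the Gaussian priors used in [1].

## 2. Related Work

The guarantees in [1] rest on adaptive and pointwise submodularity [2, 3, 4]. They compare the utility of a greedy policy with that of an optimal policy. Our question is what a high utility implies about accuracy.

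Yan et al. [5] proved convergence rates for a different algorithm, under assumptions that tie abstention to the decision boundary. The closest recent work is by Setoudehtazangi and McLachlan [6], who derived risk-optimal designs under abstention. They observed that a concentrated design can fail to identify the abstention model. Their risk expansions cover fixed and two-stage designs with nonsingular information. We analyze fully sequential designs whose information per query becomes singular.

Mussmann and Liang [7] and Țifrea et al. [8] analyzed two-stage uncertainty sampling without abstention. The latter showed that it can lose to passive learning when the dimension exceeds the budget. Our effect occurs in fixed dimension, with a correct model and exact posteriors.

Logarithmic growth of information is classical in stochastic approximation. Lai and Robbins [9] showed that an efficient search for a root accumulates squared deviations of order $\log N$. This is the borderline at which the consistency condition of Lai and Wei [10] fails. Our proofs borrow Rissanen's change of measure [11], the mixture bound of Clarke and Barron [12], and the block argument for stable compression of Bousquet et al. [13]. We know of no earlier risk rate for the BALAF algorithms, and no earlier trade-off between their objective and risk.

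## 3. The Logistic Model with Abstention Feedbacks

Let $d\ge2$ and let $\mu$ be uniform on $[-1,1]^d$. The pool $\mathcal X$ consists of $n$ independent draws from $\mu$. A policy queries $N$ distinct examples, where $2\le N\le n$, and abstentions count towards $N$. We also allow $n=\infty$, meaning that any point can be queried and every query gets a fresh response.

Write $\bar x=(1,x_1,\dots,x_d)$, with coordinates indexed from $0$, and $\sigma(u)=1/(1+e^{-u})$. The parameter $\theta=(w,v)$ defines $a(x)=w\cdot\bar x$ and $b(x)=v\cdot\bar x$. The labeler abstains on $x$ (response $0$) with probability
$$r(x)=\sigma(b(x)-\log 2).$$
Otherwise the response is label $1$ with probability $\sigma(a(x))$ and label $2$ with the remaining probability. Responses are independent given $\theta$. The shift by $\log2$ makes $r(x)=1/3$ equivalent to $b(x)=0$.

As in [1], $w$ and $v$ are independent under the prior. Except in Section 5.3, we make the following assumption.

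**Crossing assumption.** The priors have continuous positive densities on compact convex sets $\mathcal W,\mathcal V\subset\mathbb R^{d+1}$ with nonempty interiors. On $\Theta=\mathcal W\times\mathcal V$,
$$w_1>\sum_{j\ne1}|w_j|,\qquad v_2>\sum_{j\ne2}|v_j|.$$

Thus the first feature carries the label probability across $1/2$, and the second carries the abstention rate across $1/3$.

For a classifier $y$, let $\mathcal E(y,w)$ be its misclassification probability under $\mu$ minus that of the best classifier for $w$. The *risk* of a policy $\pi$ is
$$R(\pi)=\mathbb E\,\mathcal E(\hat y,w),$$
where $\hat y$ predicts the more probable label under the final posterior. No other output rule has smaller risk.

Positive constants $c,C$ may depend on $d$ and the priors. We put
$$\Lambda=\log N+N^2/n.$$

## 4. The BALAF Algorithms and Their Objective

Before query $t$, let $\tilde p_t(x)$ and $\tilde r_t(x)$ be the posterior means of $\sigma(a(x))$ and $r(x)$. The posterior keeps $w$ and $v$ independent, so the predicted response distribution is
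$$Q_t(x)=\big(\tilde r_t,\ (1-\tilde r_t)\tilde p_t,\ (1-\tilde r_t)(1-\tilde p_t)\big)(x).$$
Let $U=(\frac13,\frac13,\frac13)$. The two criteria of [1] choose the unqueried example that minimizes
$$s_t(x)=\|Q_t(x)-U\|_2\quad\text{(ALa)},\qquad s_t(x)=\max_o Q_t(x)_o-\tfrac13\quad\text{(ALw)}.$$
In a finite pool, ties are broken by index. When $n=\infty$, we draw $x_3,\dots,x_d$ uniformly and choose a minimizer with these coordinates. Lemma A.4 shows that one exists.

Fix the pool and any randomness of the policy. Let $q(\mathbf o)$ be the prior probability of the response sequence $\mathbf o\in\{0,1,2\}^N$. This is the mass of the labelings and abstention patterns consistent with $\mathbf o$. The two objectives are
$$G_{\rm avg}=1-\sum_{\mathbf o}q(\mathbf o)^2,\qquad G_{\rm worst}=1-\max_{\mathbf o}q(\mathbf o).$$
Read literally, the utility displayed in [1] also conditions on labels hidden by abstention. The greedy criteria there are derived for the three-response form, which is the one we use.

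Both objectives are at most $1-3^{-N}$. Every response has probability at most $1-c$, so every policy exceeds $1-1/e$ after a bounded number of queries. We therefore compare the remaining masses, through the *utility gap*
$$\Delta(\pi)=\mathbb E\log\frac{1-G_{\rm avg}}{3^{-N}}\in[0,N\log3].$$
The expectation is over the pool and the randomness of the policy.

## 5. Risk Bounds

### 5.1. The Trade-off between Utility and Risk

For $0\le m\le N$, let $\pi_m$ query the first $m$ examples of the pool and then follow ALa or ALw. When $n=\infty$, its first $m$ queries are drawn from $\mu$. Let $\pi^*_{\rm avg}$ and $\pi^*_{\rm worst}$ maximize the two objectives on each pool. All proofs are in the Appendix.

**Theorem 5.1.**

(a) *Every policy $\pi$ satisfies*
$$R(\pi)\ge\frac{c}{\log N+\Delta(\pi)}.$$

(b) *We have $\Delta(\pi_m)\le C(m+N^2/n)$ and $R(\pi_m)\le C/(1+m)$.*

(c) *ALa, ALw and $\pi^*_{\rm avg}$ have risk at least $c/\Lambda$. If $n\ge N^3$, then $R(\pi^*_{\rm worst})\ge c/\log N$.*

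Hence, for $C\Lambda\le D\le N$, the least risk among policies with $\Delta\le D$ has order $1/D$. Passive learning $\pi_N$ attains the best possible order $1/N$. Any policy with risk of that order must have a utility gap linear in $N$.

### 5.2. The Exact Risk of the Two Algorithms

Put $v^\circ=v-(v_1/w_1)w$, and define
$$J(\theta)=w_1v_2-w_2v_1,\qquad \kappa(\theta)=\frac1{6w_1}\Big((v_0^\circ)^2+\frac13\sum_{j=2}^d(v^\circ_j)^2\Big).$$
Both functions are bounded above and away from zero on $\Theta$.

**Theorem 5.2.** *Let $N\to\infty$ and $n/N\to\infty$, with $n=\infty$ allowed. If $d\ge3$, assume that $n\le N^2$ or $n=\infty$. Then ALa and ALw have risk*
$$R=(1+o(1))\ \mathbb E\left[\frac{\kappa(\theta)}{(d-1)\log N+\beta J(\theta)N^2/n}\right],$$
*where $\beta=1/(3\sqrt3\,\pi)$ for ALa and $\beta=2/27$ for ALw.*

The formula increases with $n$. For $n=N^\alpha$ with $1<\alpha<2$, the risk has order $N^{\alpha-2}$. When $N\ll n\ll N^2/\log N$, in every dimension and for every crossing prior,
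$$\frac{R(\mathrm{ALa})}{R(\mathrm{ALw})}\to\frac{2\pi}{3\sqrt3}\approx1.209.$$

When $n=\infty$, both algorithms attain the maximum $1-3^{-N}$ of both objectives. Yet they need
$$\exp\Big((1+o(1))\frac{\mathbb E\kappa}{(d-1)\varepsilon}\Big)$$
queries to reach risk $\varepsilon$.

### 5.3. Gaussian Priors

The logarithmic lower bound does not require the learner to know that a crossing exists.

**Theorem 5.3.** *Let $w$ and $v$ have independent priors with continuous positive densities on $\mathbb R^{d+1}$, and let $n=\infty$. Then ALa and ALw, with any fixed measurable tie-breaking rule, satisfy $\liminf_{N\to\infty}R\log N>0$.*

## 6. Conclusion

In the logistic model with a crossing prior, near-optimal reduction of the joint version space is incompatible with fast learning of the classifier. We determined this trade-off up to constants, and the risk of both BALAF algorithms with exact constants.

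For $d\ge3$ and $N^2<n<\infty$, we proved only the lower bound on their risk. Our results concern fixed dimension and exact posteriors. They do not conflict with the experiments in [1], which use MAP estimates and far more features than queries.

## References

1. C. V. Nguyen, L. S. T. Ho, H. Xu, V. Dinh, B. T. Nguyen. Bayesian active learning with abstention feedbacks. arXiv:1906.02179.
2. D. Golovin, A. Krause. Adaptive submodularity: theory and applications in active learning and stochastic optimization. *JAIR* 42, 2011.
3. N. V. Cuong, W. S. Lee, N. Ye, K. M. A. Chai, H. L. Chieu. Active learning for probabilistic hypotheses using the maximum Gibbs error criterion. *NIPS*, 2013.
4. N. V. Cuong, W. S. Lee, N. Ye. Near-optimal adaptive pool-based active learning with general loss. *UAI*, 2014.
5. S. Yan, K. Chaudhuri, T. Javidi. Active learning from imperfect labelers. *NIPS*, 2016.
6. F. Setoudehtazangi, G. J. McLachlan. Risk-optimal active learning with informative abstention. arXiv:2611.24986.
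7. S. Mussmann, P. Liang. On the relationship between data efficiency and error for uncertainty sampling. *ICML*, 2018.
8. A. Țifrea, J. Clarysse, F. Yang. Margin-based sampling in high dimensions: when being active is less efficient than staying passive. arXiv:2212.00772.
9. T. L. Lai, H. Robbins. Adaptive design and stochastic approximation. *Ann. Statist.* 7, 1979.
10. T. L. Lai, C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10, 1982.
11. J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Trans. Inform. Theory* 30, 1984.
12. B. Clarke, A. Barron. Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inform. Theory* 36, 1990.
13. O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.
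14. H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.
15. C. Borell. Convex measures on locally convex spaces. *Ark. Mat.* 12, 1974.
16. J. Tropp. User-friendly tail bounds for matrix martingales. Caltech technical report, 2011.
17. V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.
18. D. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.

## Appendix A. Proofs

### A.1. Notation and Preliminary Lemmas

Let $X_t$ and $o_t$ be the $t$-th query and response. Let $\mathbb E_t$ condition on the pool, the policy's randomness and the first $t$ responses. Sums run over $t\le N$ unless stated otherwise, and $\sum'$ keeps only answered queries. Put
$$A_t=\sum\nolimits'_{i\le t}\bar X_i\bar X_i^\top,\qquad \|e\|_A^2=e^\top Ae.$$

We use the coordinates
$$\zeta(x)=\Big(\frac{a(x)}{\sqrt6},\ \frac{\sqrt2\,b(x)}3\Big),\qquad \xi(x)=(1,x_3,\dots,x_d)\in\mathbb R^{d-1}.$$
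Since $J\ge c$, each $e\in\mathbb R^{d+1}$ has a unique representation $e\cdot\bar x=\lambda\cdot\zeta(x)+\eta\cdot\xi(x)$, and $\|e\|\asymp\|\lambda\|+\|\eta\|$.

The true response distribution is $\Phi(\zeta(x))$, where $\Phi$ is a diffeomorphism onto the open simplex with $\Phi(0)=U$. At $0$, the Fisher information for $(a,b)$ is $\mathrm{diag}(1/6,2/9)$, so that for $\zeta$ is the identity. Equivalently, the derivative of $\sqrt3\,\Phi$ at $0$ is an isometry.

We write $a_t,b_t,\zeta_t,\xi_t,Q_t$ for values at $X_t$, and put $P_t=\Phi(\zeta_t)$. In particular, $\|\zeta_t\|\asymp\|P_t-U\|$.

We use four standard results.

**(T1)** If a density on a convex set is proportional to $e^{-F}$, with $\nabla^2F\succeq H\succ0$, then $\mathbb E\|w-\mathbb Ew\|_H^3\le C$. This combines the Brascamp–Lieb inequality [14] with Borell's comparison of moments [15].

**(T2)** Given $\theta$, let $Y_t$ be bounded predictable positive semidefinite matrices of fixed size. For each $y>0$, the probability that $\sum Y_t\succeq yI$ but $\sum'Y_t\not\succeq cyI$ is at most $Ce^{-cy}$. This is the adapted matrix Chernoff bound [16], since each query is answered with conditional probability at least $c$.

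**(T3)** For a class of sets of bounded VC dimension, with probability at least $1-1/n$, every set $B$ in the class contains at most $2n\mu(B)+C\log n$ pool points [17].

**(T4)** Consider a martingale starting at $0$ with increments bounded by $C$. The probability that its absolute value reaches $y$ while its predictable variation is at most $V$ is at most $2\exp(-y^2/(2V+2Cy))$ [18].

On each line where only $x_1$ varies, $a$ has one zero $\tau_w\in(-1,1)$. We write $\langle\cdot\rangle$ for the uniform average over these lines.

**Lemma A.1.**

(a) *For any classifier $y$ and $w,w'\in\mathcal W$, we have $\mathcal E(y,w)+\mathcal E(y,w')\ge c\,\mathrm{dist}(w',\mathbb Rw)^2$.*

(b) *Let $\hat w$ and $\Sigma$ be the final posterior mean and covariance of $w$. On each line, let $z$ be the vector $\bar x$ with $\hat w\cdot\bar x=0$. Then $R_N:=\mathbb E_N\mathcal E(\hat y,w)$ satisfies*
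$$R_N=\frac{\langle z^\top\Sigma z\rangle}{8\hat w_1}+O\big(\mathbb E_N\|w-\hat w\|^3\big).$$

*Proof.* (a) A wrong prediction at $x$ costs $|\tanh(a(x)/2)|\asymp|x_1-\tau_w|$. Between $\tau_w$ and $\tau_{w'}$, every prediction is wrong for $w$ or for $w'$. The sum is therefore at least $c\langle(\tau_w-\tau_{w'})^2\rangle\ge c\|w/w_1-w'/w_1'\|^2$, which gives the claim.

(b) On one line, the threshold $\tau_w+u$ costs
$$\ell_w(u)=w_1^{-1}\log\cosh(w_1u/2)=w_1u^2/8+O(|u|^3),\qquad \ell_w(u)\asymp u^2.$$
The predictive probability increases with $x_1$. So $\hat y$ is the threshold that minimizes $\mathbb E_N\ell_w(\tau-\tau_w)$.

Put $\epsilon^3=\mathbb E_N\|w-\hat w\|^3$. Comparison with $\tau_{\hat w}$ shows that the minimizer lies within $C\epsilon$ of $\tau_{\hat w}$, as does $\mathbb E_N\tau_w$. In this range the objective is $(\hat w_1/8)\mathbb E_N(\tau-\tau_w)^2+O(\epsilon^3)$. Its minimum is thus $(\hat w_1/8)\mathrm{Var}_N\tau_w+O(\epsilon^3)$. Now substitute $\tau_w-\tau_{\hat w}=-(w-\hat w)\cdot z/\hat w_1+O(\|w-\hat w\|^2)$. ∎

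Fix a closed ball $\mathcal W'$ in the interior of $\mathcal W$.

**Lemma A.2.** *The following hold for every policy.*

(a) *If $e$ is a unit vector determined by the data and $v$, then*
$$R\ge c\,\mathbb E\left[\mathbf 1\{w\in\mathcal W'\}\frac{\mathrm{dist}(e,\mathbb Rw)^2}{1+e^\top A_Ne}\right].$$

(b) *We have $\mathbb E_t\|w-\mathbb E_tw\|_{I+A_t}^3\le C$, and likewise for $v$. Consequently $R_N\le C/(1+\lambda_{\min}(A_N))$.*

*Proof.* The negative log-likelihood $F$ of the labels up to time $t$ satisfies $cA_t\preceq\nabla^2F\preceq A_t/4$ on $\mathcal W$.

(a) Condition on the data and $v$, and let $p$ be the posterior density of $w$. Put $\delta=c_0e/\sqrt{1+e^\top A_Ne}$, with $c_0$ so small that $\mathcal W'\pm\delta\subset\mathcal W$.

For $w\in\mathcal W'$, the upper Hessian bound gives $p(w+\delta)p(w-\delta)\ge c\,p(w)^2$. So one of the two factors is at least $c\,p(w)$. By Lemma A.1(a),
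$$\sum_{j=-1}^1\mathcal E(\hat y,w+j\delta)\,p(w+j\delta)\ge c\,\mathrm{dist}(\delta,\mathbb Rw)^2p(w).$$
The integral of the left side over $\mathcal W'$ is at most $3R_N$. Take expectations.

(b) Apply (T1) to the density proportional to $e^{-F(w)-\|w\|^2}$ on $\mathcal W$. The posterior density is at most $C$ times this one. Recentering at the posterior mean costs another constant factor. The same proof works for $v$, whose Hessian includes all queries. The bound on $R_N$ follows from Lemma A.1(b). ∎

**Lemma A.3.** *The following hold for every policy.*

(a) *Given any $\theta\in\Theta$, we have $\sum\|P_t-Q_t\|^2\le C\log N$ with probability at least $1-1/N$.*

(b) $\mathbb E\sum\|P_t-Q_t\|^3\le C$.

*Proof.* (a) The log-likelihood is $CN$-Lipschitz in the parameter. The set $\theta+(\Theta-\theta)/N$ has prior mass at least $cN^{-2d-2}$. Hence $\prod Q_t(o_t)/P_t(o_t)\ge cN^{-2d-2}$ on every path.

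Let $\alpha_t=\sum_o\sqrt{P_t(o)Q_t(o)}\le\exp(-\|P_t-Q_t\|^2/8)$. Given $\theta$, the product $\prod\alpha_t^{-1}\sqrt{Q_t(o_t)/P_t(o_t)}$ has mean one. It is at most $N$ with probability at least $1-1/N$, and the claim follows.

(b) Put $\psi_t=\|\bar X_t\|_{(I+A_{t-1})^{-1}}$. Lemma A.2(b) gives $\mathbb E_{t-1}\|P_t-Q_t\|^3\le C\psi_t^3$. Since $\psi_t$ is predictable, $\mathbb E\sum\psi_t^3\le C\,\mathbb E\sum'\psi_t^3$.

Take any $j$ answered queries. Deleting the other queries can only increase their values $\psi_t$. After the deletion, $\sum\log(1+\psi_t^2)$ telescopes to a log-determinant, which is at most $C\log(1+j)$. Since $\psi_t$ is bounded, the $j$-th largest answered value of $\psi_t^2$ is at most $C\log(1+j)/j$. Therefore $\sum'\psi_t^3\le C$. ∎

For $\pi_m$, let $S$ be the largest value of $s_t(X_t)$ over all $m<t\le N$ and all response sequences, with $S=0$ if $m=N$. For either criterion, $\|Q_t-U\|\le\sqrt6\,S$ when $t>m$.

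**Lemma A.4.** *For every choice of $x_3,\dots,x_d$, the score $s_t$ has a zero. Thus $S=0$ when $n=\infty$. For finite $n$,*
$$\mathbb P(S>\epsilon)\le12^Ne^{-cn\epsilon^2}.$$

*Proof.* The function $\tilde p_t-1/2$ has opposite signs on the faces $x_1=\pm1$. The function $\tilde r_t-1/3$ has opposite signs on the faces $x_2=\pm1$. The Poincaré–Miranda theorem gives a common zero in each slice. Since $s_t$ is $C$-Lipschitz, $\mu(s_t\le\epsilon)\ge c\epsilon^2$ for $\epsilon\le1$.

The tail bound is trivial if $\epsilon>1$ or $n<2N$. Otherwise, split the pool indices into $2N$ blocks, each of size at least $n/(4N)$. Fix a response sequence. Its queries lie in some union $\mathcal X'$ of $N$ blocks, and running the policy on $\mathcal X'$ with these responses gives the same queries.

Suppose $t>m$ is the first time with $s_t(X_t)>\epsilon$. Then every pool point outside $\mathcal X'$ avoids $\{s_t\le\epsilon\}$. For fixed blocks and responses, this set is determined by the run on $\mathcal X'$. At least $n/4$ independent points lie outside $\mathcal X'$, so the event has probability at most $e^{-cn\epsilon^2}$. Take a union bound over the $\binom{2N}N3^N\le12^N$ choices. ∎

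Integrating the tail gives $\mathbb ES^k\le C(N/n)^{k/2}$ for $k=1,2,3$.

### A.2. Proof of Theorem 5.1

(a) By Jensen's inequality, the chain rule and Pinsker's inequality,
$$\Delta\ge\mathbb E\log\big(3^Nq(\mathbf o)\big)=\mathbb E\sum\mathrm{KL}(Q_t\|U)\ge\tfrac12\mathbb E\sum\|Q_t-U\|^2.$$
The sum in Lemma A.3(a) is at most $2N$, so its mean is at most $C\log N$. Hence $\mathbb E\sum b_t^2\le C(\log N+\Delta)$.

Apply Lemma A.2(a) with $e=v/\|v\|$. Since $J\ge c$, we have $\mathrm{dist}(e,\mathbb Rw)\ge c$. By Cauchy–Schwarz,
$$R\ge\frac{c\,\mathbb P(w\in\mathcal W')^2}{1+\mathbb E\sum b_t^2}\ge\frac c{\log N+\Delta}.$$

(b) Splitting a node of the policy tree multiplies its contribution to $\sum q^2$ by $\|Q_t\|^2=\frac13+\|Q_t-U\|^2$. Thus $\sum q^2\le(\frac13+6S^2)^{N-m}$, and
$$\Delta\le m\log3+18N\,\mathbb ES^2\le C(m+N^2/n).$$
The first $m$ queries are independent draws from $\mu$. By Hoeffding's inequality and (T2), $A_N\succeq cmI$ except with probability $Ce^{-cm}$. Lemma A.2(b) gives the risk bound.

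(c) The policy $\pi^*_{\rm avg}$ has no larger gap than $\pi_0$, so (a) and (b) give the first claim. Comparing $\pi^*_{\rm worst}$ with ALw gives $\sum q^2\le\max q\le(\frac13+S)^N$. Its gap is thus at most $3N\,\mathbb ES\le CN^{3/2}/\sqrt n$. Apply (a). ∎

### A.3. Proof of Theorem 5.2

By passing to subsequences, assume that $N^2/(n\log N)\to\gamma\in[0,\infty]$. Constants may depend on $\gamma$, and $N$ is large. Put
$$M=\lfloor N/\log^4N\rfloor,\qquad L=(d-1)\log N+\beta JN^2/n\asymp\Lambda.$$
The first $M$ queries will produce the first term of $L$, and the remaining queries the second. The algorithms do not use $N$, so the finite-budget bounds below also apply at earlier times.

**Step 1: the queries stay near $\{\zeta=0\}$.** We have
$$\|\zeta_t\|\le C(\|P_t-Q_t\|+S).\tag{1}$$
Lemmas A.3 and A.4, together with $N/n\to0$, give
$$\mathbb P\Big(\sum\|\zeta_t\|^2>C\Lambda\Big)\le\frac2N,\qquad \sum\|\zeta_t\|^3=o_P(\Lambda).\tag{2}$$

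**Step 2: a finite pool spreads the queries.** Suppose $n\le N^3$, and put $\phi=N^2/(n\Lambda)\le1$. We claim that, with probability at least $1-C/N$, for all $\lambda,\eta$,
$$\sum(\lambda\cdot\zeta_t+\eta\cdot\xi_t)^2\ge c\phi^2\big(\Lambda\|\lambda\|^2+N\|\eta\|^2\big).\tag{3}$$

Let $\omega^2=\Lambda/N$. By (2), at least $N/2$ queries satisfy $\|\zeta_t\|\le K\omega$, for a constant $K$. Given $\theta$, consider the sets
$$\{x:\|\zeta\|\le K\omega,\ |\lambda\cdot\zeta/\omega+\eta\cdot\xi|\le\epsilon\phi\},\qquad\|(\lambda,\eta)\|=1.$$
They form a class of bounded VC dimension. Changing variables from $(x_1,x_2)$ to $\zeta/\omega$ bounds each measure by $C\omega^2\epsilon\phi=C\epsilon N/n$.

For a small constant $\epsilon$, (T3) shows that each set contains at most $N/4$ pool points. Queries are distinct, so at least $N/4$ of them have $|\lambda\cdot\zeta_t/\omega+\eta\cdot\xi_t|>\epsilon\phi$. Rescaling $\lambda$ proves (3).

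Under the hypotheses of the theorem, it follows that with probability at least $1-CN^{-1/2}$,
$$\sum_{t\le M}\xi_t\xi_t^\top\succeq N^{1-o(1)}I,\qquad\sum\xi_t\xi_t^\top\succeq\frac{cN}{\log^2N}I.\tag{4}$$
For $d=2$ this holds because $\xi_t=1$. For $n=\infty$ the $\xi_t$ are independent, and Hoeffding's inequality applies. For $n\le N^2$, use (3) at times $M$ and $N$, where $\phi$ is at least $c/\log^9N$ and $c/\log N$ respectively.

**Step 3: the first $M$ queries, when $\gamma<\infty$.** Here $\Lambda\asymp\log N$. We prove
$$\sum_{t\le M}\zeta_t\zeta_t^\top=\big((d-1)I+o_P(1)\big)\log N,\qquad\sum_{t>M}\|P_t-Q_t\|^2=o_P(\log N).\tag{5}$$

*Lower bound.* Fix a unit $\lambda\in\mathbb R^2$. Let $u\in\mathbb R^{d-1}$ be the coefficients of $1,x_3,\dots,x_d$ in the affine function $\lambda\cdot\zeta$. Hold fixed its other coefficients, the component of $\zeta$ orthogonal to $\lambda$, the pool and the policy's randomness.

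The distributions $P'_t=\Phi(\zeta_t-(\lambda\cdot\zeta_t)\lambda)$ define a law $\mathbb P'$ on the first $M$ responses that does not depend on $u$. Let $Z=\prod_{t\le M}P_t(o_t)/P'_t(o_t)$.

Let $\mathcal G_u$ be the event that $\sum_{t\le M}\|\zeta_t\|^2\le C\log N$ and the first bound in (4) holds. For a fixed response sequence, any two values of $u$ for which $\mathcal G_u$ holds differ by at most $N^{-1/2+o(1)}$. Thus, for fixed $\epsilon>0$,
$$\int\mathbb P_u\big(\mathcal G_u,\ Z\le N^{(d-1)/2-\epsilon}\big)\,du\le N^{(d-1)/2-\epsilon}\int\mathbb P'(\mathcal G_u)\,du\le N^{-\epsilon+o(1)}.$$
The prior has bounded density and bounded support, so this bound also holds under the prior.

Given $\theta$, the difference $\log Z-\sum_{t\le M}\mathrm{KL}(P_t\|P'_t)$ is the final value of a martingale. Its increments are bounded and its variation is at most $C\sum\|\zeta_t\|^2$. By (2), (4) and (T4), except with probability $O(N^{-c_\epsilon})$,
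$$\sum_{t\le M}\mathrm{KL}(P_t\|P'_t)\ge\Big(\frac{d-1}2-2\epsilon\Big)\log N.$$
Taylor's theorem gives $\mathrm{KL}(P_t\|P'_t)=\frac12(\lambda\cdot\zeta_t)^2(1+O(\|\zeta_t\|))$. Since $\zeta_t$ is bounded,
$$\mathbb P\Big(\sum_{t\le M}(\lambda\cdot\zeta_t)^2<c\log N\Big)\le CN^{-c}.\tag{6}$$
Using the cubic bound in (2) instead, we get
$$\sum_{t\le M}(\lambda\cdot\zeta_t)^2\ge(d-1-o_P(1))\log N.\tag{7}$$

*Upper bound.* Almost surely $\theta$ is interior to $\Theta$. Consider the parameters with
$$\zeta'=\zeta+H_1\zeta+H_2\xi,\qquad\|H_1\|\le1/\log N,\quad\|H_2\|\le N^{-1/2}.$$
They form a set that is symmetric about $\theta$ and lies in $\Theta$ for large $N$. Since $H_2$ has $2(d-1)$ entries, its volume is $N^{-(d-1)-o(1)}$.

When $\sum\|\zeta_t\|^2\le C\log N$, the log-likelihood ratio to $\theta$ on this set is a linear function plus $O(1)$. By symmetry and Jensen's inequality,
$$\prod Q_t(o_t)/P_t(o_t)\ge N^{-(d-1)-o(1)}.$$
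Lemma A.3(a) and (T4) then give $\sum\mathrm{KL}(P_t\|Q_t)\le(d-1+o_P(1))\log N$.

Lemma A.4 at time $M$ gives $\sum_{t\le M}\|Q_t-U\|^2=O_P(M^2/n)=o_P(1)$. Also
$$\mathrm{KL}(P_t\|Q_t)=\tfrac12\|\zeta_t\|^2+O\big(\|\zeta_t\|^3+\|\zeta_t\|\|Q_t-U\|+\|Q_t-U\|^2\big).$$
Therefore
$$\tfrac12\sum_{t\le M}\|\zeta_t\|^2+\sum_{t>M}\mathrm{KL}(P_t\|Q_t)\le(d-1+o_P(1))\log N.$$
Applying (7) to two orthogonal directions already accounts for the whole right side. So (7) is an asymptotic equality for every fixed $\lambda$, and the second sum is $o_P(\log N)$. Polarization and Pinsker's inequality give (5).

**Step 4: the least eigenvalue.** We show that
$$\mathbb P(A_N\not\succeq c\Lambda I)=o(1/\Lambda).\tag{8}$$
If $\gamma>0$, then $\phi\ge c$, and (8) follows from (3), (T2) and $\Lambda=o(N)$.

Let $\gamma=0$. By (2), the map $\lambda\mapsto(\sum_{t\le M}(\lambda\cdot\zeta_t)^2)^{1/2}$ is $C\sqrt{\log N}$-Lipschitz. A net of constant size therefore extends (6) to all unit $\lambda$ at once.

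For $e$ represented by $(\lambda,\eta)$, put $h^2=\sum(e\cdot\bar X_t)^2$. Except with probability $CN^{-c}$, the triangle inequality with (2), (4) and (6) gives, for all $e$,
$$\frac{c\sqrt N}{\log N}\|\eta\|\le h+C\sqrt{\log N}\,\|\lambda\|,\qquad c\sqrt{\log N}\,\|\lambda\|\le h+C\sqrt M\,\|\eta\|.$$
Since $\sqrt M\le\sqrt N/\log^2N$, these imply $h^2\ge c\|e\|^2\log N$. Now (T2) gives (8).

**Step 5: the remaining queries, when $\gamma>0$.** Put $\rho=\sqrt{N/n}$, so that $N\rho^2\asymp\Lambda$. We prove
$$\sum_{t>M}\zeta_t\zeta_t^\top=(\beta JI+o_P(1))N\rho^2,\qquad\sum\xi_t\zeta_t^\top=o_P(N\rho).\tag{9}$$

Let $s(x)\asymp\|\zeta(x)\|$ be the score computed from the true response distribution. Fix $\epsilon>0$ and $t\ge\epsilon N$. Apply (3) at time $t-1$, and apply (T2) to the outer products of the vectors $(\zeta_i,\rho\xi_i)$. With probability tending to one,
$$\|\bar x\|_{A_{t-1}^{-1}}\le C_\epsilon\,(s(x)+\rho)/\sqrt\Lambda\quad\text{for all }x.$$
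By Lemma A.2(b), $|s_t(x)-s(x)|$ is at most $\|\bar x\|_{A_{t-1}^{-1}}$ times a random factor that has bounded mean and does not depend on $x$. Hence
$$\sup_x\frac{|s_t(x)-s(x)|}{s(x)+\rho}\to0$$
in probability, at a rate uniform over $t\ge\epsilon N$. Since $\epsilon$ is arbitrary, Markov's inequality shows that this supremum is $o_P(1)$ at all but $o_P(N)$ times.

Choose $s^*\asymp\rho$ with $\mu(s\le s^*)=N/n$, and let $T_y=\{s\le ys^*\}$. In every slice with $x_3,\dots,x_d$ fixed, the zero of $\zeta$ is at distance at least $c$ from the boundary of the square. Near that zero, $s$ is homogeneous of degree one to first order. Thus, for fixed $y$, the set $T_y$ contains $(y^2+o_P(1))N$ pool points.

For $y>1$, it follows that $T_y$ always contains an unqueried point, with probability tending to one. Outside the exceptional times, the greedy choice then satisfies $s(X_t)\le(y+o_P(1))s^*$. Let $y\downarrow1$ and recall that $M=o(N)$. The set of queries after time $M$ differs from $\mathcal X\cap T_1$ in $o_P(N)$ points.

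These points contribute $o_P(N\rho^2)$ to the first sum in (9). For points of $T_1$ this is immediate. For queries, use (1), Lemma A.4 and
$$\sum_{t>M}\|P_t-Q_t\|^2=o_P(N\rho^2),$$
which follows from (5) if $\gamma<\infty$ and from Lemma A.3(a) if $\gamma=\infty$. By Cauchy–Schwarz and (2), these points and the first $M$ queries contribute $o_P(N\rho)$ to the second sum. We may therefore take both sums over $\mathcal X\cap T_1$.

The map $(x_1,x_2)\mapsto\zeta$ has Jacobian $J/(3\sqrt3)$. Under $\mu$ conditioned on $T_1$, the vector $\zeta/\rho$ is therefore independent of $\xi$ and uniform on a set of area
$$\mathcal A=\frac{4J}{3\sqrt3}.$$
Since the derivative of $\sqrt3\,\Phi$ at $0$ is an isometry, this set converges to a disc for ALa and to an equilateral triangle for ALw. Both are centered at $0$. Their covariances are
$$\frac{\mathcal A}{4\pi}I=\frac{J}{3\sqrt3\,\pi}I\qquad\text{and}\qquad\frac{\mathcal A}{6\sqrt3}I=\frac{2J}{27}I.$$
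The law of large numbers, conditional on $\theta$, proves (9).

**Step 6: the inverse Gram matrix.** In all cases,
$$\sum\zeta_t\zeta_t^\top=(I+o_P(1))L.$$
For $0<\gamma<\infty$, add (5) and (9). For $\gamma=0$, the queries after time $M$ are negligible by (1), (5) and Lemma A.4. For $\gamma=\infty$, the first $M$ queries are negligible by (2) at time $M$.

Let $\Gamma$ be the Gram matrix of the answered vectors $(\zeta_t,\xi_t)$. A query is answered with conditional probability $\frac23+O(\|\zeta_t\|)$. By (2) and (T4),
$$\Gamma_{\zeta\zeta}=(\tfrac23I+o_P(1))L,\qquad\Gamma_{\xi\zeta}=\tfrac23\sum\xi_t\zeta_t^\top+O_P(\Lambda).$$

We also have $\lambda_{\min}(\Gamma_{\xi\xi})/L\to\infty$ in probability and $\|\Gamma_{\xi\xi}^{-1/2}\Gamma_{\xi\zeta}\|^2=o_P(L)$:

- If $\gamma>0$, then (3) and (T2) give $\Gamma_{\xi\xi}\succeq cNI$, and we use (9).
- If $\gamma=0$, then (4) and (T2) give $\Gamma_{\xi\xi}\succeq cNI/\log^2N$. Split $\Gamma_{\xi\zeta}$ at time $M$. The early part contributes $O_P(M\log^3N/N)$ to the squared norm. The late part contributes at most $C\sum_{t>M}\|\zeta_t\|^2=o_P(L)$.

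Block inversion gives $L\Gamma^{-1}\to\mathrm{diag}(\frac32I_2,0)$ in probability. In the original coordinates,
$$4LA_N^{-1}=ww^\top+\tfrac43vv^\top+o_P(1).\tag{10}$$

**Step 7: the posterior covariance.** By (8) and Lemma A.2(b), $\hat w-w=o_P(1)$. By (1) and Lemmas A.3(b) and A.4, only $O_P(1)$ queries have $|a_t|>\epsilon$, for each fixed $\epsilon>0$. Since
$$\nabla^2F(w')=\sum\nolimits'\sigma'(w'\cdot\bar X_t)\bar X_t\bar X_t^\top$$
and $\lambda_{\min}(A_N)\to\infty$ in probability, we get $A_N^{-1/2}\nabla^2F(w')A_N^{-1/2}\to I/4$ in probability. The convergence is uniform on any shrinking neighborhood of $w$.

It suffices to argue along realizations on which these limits hold and $w$ stays away from the boundary of $\mathcal W$. For a posterior draw $w'$, put $y=\frac12A_N^{1/2}(w'-\hat w)$. It has mean zero and, by Lemma A.2(b), bounded third moment. On each fixed ball its log-density is
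$$g_N\cdot y-\tfrac12\|y\|^2+\text{const}+o(1),$$
where $g_N$ does not depend on the ball.

Tightness forces $g_N$ to be bounded, since otherwise each ball would have negligible mass relative to the ball of twice its radius. Every subsequential limit is thus Gaussian with identity covariance. The third moment bound gives convergence of covariances. By (10),
$$L\Sigma=ww^\top+\tfrac43vv^\top+o_P(1).$$

In Lemma A.1(b), we have $w\cdot z=o_P(1)$, and the remainder is $O_P(\Lambda^{-3/2})$. On the true boundary, $v\cdot\bar x=v^\circ\cdot\bar x$, which does not involve $x_1$. Hence
$$LR_N=\frac{\langle(v^\circ\cdot\bar x)^2\rangle}{6w_1}+o_P(1)=\kappa(\theta)+o_P(1).$$
Finally, $R_N\le1$ always. By (8) and Lemma A.2(b), $\Lambda R_N\le C$ outside an event of probability $o(1/\Lambda)$. Thus $\Lambda R=\mathbb E[\kappa\Lambda/L]+o(1)$. The expectation is bounded away from zero, which proves the theorem. ∎

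### A.4. Proof of Theorem 5.3

Choose any $\mathcal W,\mathcal V$ as in the crossing assumption. Lemmas A.2(a) and A.3(a) remain valid, since their proofs use only bounds on the prior density over $\Theta$. The event $\mathcal G=\{w\in\mathcal W',v\in\mathcal V\}$ has positive probability. Let $\lambda_\infty=\lim_N\lambda_{\min}(A_N)$. At least one of the following cases occurs.

**Case 1: $\mathbb P(\mathcal G,\lambda_\infty=\infty)>0$.** By martingale convergence, the posterior converges weakly almost surely. Apply the proof of Lemma A.2(b) to its restriction to any product of balls. On $\{\lambda_\infty=\infty\}$, each restriction has variance tending to zero. The limit is therefore a point mass, which is almost surely at $\theta$.

On this event, $\tilde p_t$ and $\tilde r_t$ converge uniformly to the true functions. If $\mathcal G$ also holds, they eventually satisfy the sign conditions in the proof of Lemma A.4, and then $Q_t=U$.

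So for some $t_0$, the event $\mathcal G\cap\{Q_t=U\text{ for all }t>t_0\}$ has positive probability. On it, Lemma A.3(a) gives $\sum b_t^2\le C(t_0+\log N)$, outside an event of probability at most $1/N$. Lemma A.2(a) with $e=v/\|v\|$ proves the claim.

**Case 2: $\mathbb P(\mathcal G,\lambda_\infty<\infty)>0$.** We first show that $\sum'_{t<\infty}a_t^2=\infty$ almost surely on $\mathcal G$.

Let $\mathbb P'$ be the law under which abstentions follow $v$ and labels are fair coins. It does not depend on $w$. Let $Z$ be the likelihood ratio of the true law to $\mathbb P'$ at time $N$. Since $1+\tanh^2(a/2)\le e^{a^2}$, we have $\mathbb E'[Z^2\exp(-\sum'a_t^2)]\le1$. For $B=\{\sum'a_t^2\le K\}$, Cauchy–Schwarz gives
$$\mathbb P_\theta(B)\le e^{K/2}\,\mathbb P'(B)^{1/2}.$$
Fix a response sequence with $j\ge1$ answers and all parameters except $w_0$. The values of $w_0$ for which $B$ holds form an interval of length at most $2\sqrt{K/j}$. As $j\to\infty$ in probability, integration over $\Theta$ gives $\mathbb P(\mathcal G\cap B)\to0$ for every $K$. This proves the divergence.

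Now let $e_N$ be a unit eigenvector of $A_N$ for its least eigenvalue. Every limit point $e$ of this sequence satisfies $\sum'_{t<\infty}(e\cdot\bar X_t)^2\le\lambda_\infty$. So, almost surely on $\mathcal G\cap\{\lambda_\infty<\infty\}$, no limit point is parallel to $w$. Lemma A.2(a) with $e=e_N$ and Fatou's lemma give $\liminf R>0$, which is stronger than the claim. ∎
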